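# Optimal Compression for Bayesian Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the covariates of a Bayesian tensor regression can be compressed without changing the posterior distribution. The covariates are Gaussian tensors with $N$ modes of size about $p$, the coefficient has fixed PARAFAC rank, and the sample size satisfies $n\gg p$. For $1\le k<N$, the projections that preserve $k$ modes and contract the others with a least squares estimate retain $O(p^k)$ numbers per observation. We show that their Kullback–Leibler loss is asymptotic to an explicit quantity of order $p^{k+1}/n^k$. No linear compression to $o(p^{k+1})$ numbers per observation improves even the leading constant. This remains true if it is accompanied by an arbitrary message of $o(p^{k+1})$ bits computed from the whole sample. We also find the optimal total variation error in this range, and the optimal Kullback–Leibler loss at intermediate sizes. When $n\asymp p^\alpha$, the smallest size that preserves the posterior is therefore of order $p^{\min\{N,\lfloor\alpha/(\alpha-1)\rfloor\}}$. In contrast, for a randomly oriented coefficient, averaging over $e^{o(p)}$ projections drawn independently of the data fails at every fixed compression rate below one.

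## 1 Introduction

Bayesian regression with many covariates is often made tractable by replacing each covariate vector with a few linear combinations of its entries. The combinations may be random (Guhaniyogi and Dunson, 2015), guided by the response (Mukhopadhyay and Dunson, 2020), or taken from a low-rank approximation of the design (Trippe et al., 2019). The potential saving is especially large for tensors. An array with $N$ modes of size $p$ has $p^N$ entries, while a coefficient of fixed PARAFAC rank has $O(p)$ parameters (Guhaniyogi et al., 2017).

Casarin, Craiu and Wang (2025) proposed compressing tensor covariates with random projections that may leave some modes intact, and averaging the resulting regressions. Their experiments led them to recommend mode-preserving projections. Their theory, which concerns pairwise distances and consistency, does not explain this preference; the distance bounds favor unstructured projections. It leaves open how much compression changes the posterior, how many modes should be preserved, and whether another compression could do better.

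The closest result for tensors concerns point estimation. Zhang et al. (2020) attain the minimax risk with a sketch built from a pilot estimate, and our projection with one preserved mode is essentially their sketch. Mazumder (2026) shows that averaging small data-independent count sketches discards a fraction of the signal.

For general models, the recovery of lost information from successive derivatives of the log-likelihood goes back to Fisher (1925) and Efron (1975). Huggins et al. (2017) use polynomial approximations of the log-likelihood as summaries. Katsevich and Katsevich (2026) build approximate posteriors from higher derivatives, which are accurate in dimension $d$ under conditions of the form $d^{k+1}\ll n^k$. These works show what suffices. Matching lower bounds are known in fixed dimension, where an approximately sufficient statistic needs about $(d/2)\log_2 n$ bits (Hayashi and Tan, 2018; Bansal et al., 2026). We will see that this count fails by powers of $p$ when $n\lesssim p^2$.

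This paper i) proves a sharp lower bound on the information lost by any linear compression with arbitrary side information of limited length; ii) shows that mode-preserving projections aimed at a pilot estimate attain it; iii) identifies the number of modes to preserve at each sample size; and iv) shows that averaging over subexponentially many data-independent projections cannot replace the pilot.

Section 2 introduces the model and the compressions. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Model and Its Compressions

### 2.1 Preliminaries

Let $\mathbb T=\mathbb R^{p_1\times\cdots\times p_N}$, $P=\prod_jp_j$ and $p=\max_jp_j$. We write $\langle\cdot,\cdot\rangle$ for the usual inner product, $\times_j$ for the mode-$j$ product and $\circ$ for the outer product. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a linear map. The model is

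$$
y_i=\langle\mathcal B,\mathcal X_i\rangle+\varepsilon_i,\qquad \mathcal B=\sum_{d=1}^D\lambda_d\,u_1^{(d)}\circ\cdots\circ u_N^{(d)},\qquad i=1,\dots,n, \tag{1}
$$

with $\varepsilon_i\overset{iid}\sim\mathcal N(0,1)$, weights $\lambda_d>0$ and unit margins $u_j^{(d)}$. The prior of $\mathcal B$ is $\pi$, and its posterior given all the data is $\pi_n$.

### 2.2 Compression schemes

**Definition 1.** A *$(Q,L)$-compression* consists of:

- linear maps $T_{l,i}:\mathbb T\to\mathbb R^Q$, for $l\le L$ and $i\le n$, fixed before the data are seen;
- an index $M\in\{1,\dots,L\}$, which is an arbitrary function of the data;
- a distribution $\nu$ on $\mathbb T$, computed from $(M,y,T_{M,1}\mathcal X_1,\dots,T_{M,n}\mathcal X_n)$.

All three may use randomness independent of the data.

A single random projection has $L=1$. Larger values of $L$ allow screening and estimated projections. The case $Q=0$ covers every summary of $\log_2L$ bits, linear or not. Some limit on $L$ is needed, since otherwise $M$ could encode the whole sample.

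### 2.3 Mode-preserving projections

A *pilot* is an estimate $\hat{\mathcal B}$ of PARAFAC rank at most $D$. Let $H_j$ be the $D\times p_j$ matrix whose rows are its mode-$j$ margins.

**Definition 2.** The *$k$-preserving projection* of $\mathcal X$ is the list of arrays $\mathcal X\times_{j\notin S}H_j$, where $S$ ranges over the $k$-element subsets of $\{1,\dots,N\}$. Its size is $Q_k=D^{N-k}\sum_{|S|=k}\prod_{j\in S}p_j$.

**Example 1.** For $N=3$ and $k=2$, the list is $\mathcal X\times_3H_3$, $\mathcal X\times_2H_2$, $\mathcal X\times_1H_1$. These have the forms called MW(1,2), MW(1,3) and MW(2,3) by Casarin et al. Here they are used together, and the $H_j$ are estimated.

Let $E_j$ be the row space of $H_j$. The $k$-preserving projection determines $\langle\mathcal A,\mathcal X\rangle$ for every $\mathcal A$ in

$$
\mathbb V_k=\sum_{|S|=k}\ \bigotimes_{j\in S}\mathbb R^{p_j}\otimes\bigotimes_{j\notin S}E_j .
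$$

Let $\Sigma$ be the covariance of $\operatorname{vec}\mathcal X_i$, and choose a working covariance $\Omega\in\{I,\Sigma\}$. Let $\Pi$ be the projector onto $\mathbb V_k$ that is orthogonal for the inner product defined by $\Omega$. The compressed posterior is

$$
\nu_k(d\mathcal B)\propto\exp\Big\{-\frac12\sum_{i}\big(y_i-\langle\Pi\mathcal B,\mathcal X_i\rangle\big)^2-\frac n2\|\mathcal B-\Pi\mathcal B\|^2\Big\}\,\pi(d\mathcal B). \tag{2}
$$

We keep the prior on the original coefficient, so that $\nu_k$ and $\pi_n$ can be compared directly.

## 3 Information Lost by Compression

### 3.1 Notation and assumptions

The integers $N\ge3$, $D\ge1$ and $1\le k\le N-1$ are fixed. Positive constants $c,C$ do not depend on $n$ or $p$ and may change between occurrences. Data are generated from (1) with coefficient $\mathcal B_0$.

**A.1** $p\to\infty$, $\min_jp_j\ge cp$, $n/p\to\infty$ and $\log n=o(p)$.

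**A.2** The vectors $\operatorname{vec}\mathcal X_i$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the errors. The eigenvalues of $\Sigma$ lie in $[c,C]$.

The covariance need not be separable.

**A.3** The weights $\lambda_{0d}$ of $\mathcal B_0$ lie in $[c,C]$. Each matrix of margins $U_{0j}=[u_{0j}^{(1)},\dots,u_{0j}^{(D)}]$ has smallest singular value at least $c$.

**A.4** Under $\pi$, the margins are independent and uniform on their spheres. The vector of weights is independent of them and has an exchangeable density $\rho$. On a ball of fixed radius around $\lambda_0$, the function $\log\rho$ is twice continuously differentiable, and it and its first two derivatives are $O(p)$.

Assumption A.4 allows any fixed smooth positive exchangeable $\rho$. By Laplace's method it also covers the PARAFAC prior with independent $\mathcal N(0,I/p_j)$ margins.

Define $(\mathcal A,\mathcal A')=(\operatorname{vec}\mathcal A)^\top\Sigma\operatorname{vec}\mathcal A'$ and $|\mathcal A|^2=(\mathcal A,\mathcal A)$. Near $\mathcal B_0$ we use the coordinates

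$$
\mathcal B(\theta)=\sum_{d=1}^D(\lambda_{0d}+s_d)\,(u_{01}^{(d)}+w_1^{(d)})\circ\cdots\circ(u_{0N}^{(d)}+w_N^{(d)}),\qquad w_j^{(d)}\perp u_{0j}^{(d)}.
$$

The parameter $\theta=(s,w)$ has dimension $\kappa\asymp p$. Let $\mathcal B_m(\theta)$ be the part of this polynomial that is homogeneous of degree $m$. The Fisher information $J$ is given by $\theta^\top J\theta=|\mathcal B_1(\theta)|^2$. With $\vartheta\sim\mathcal N(0,(nJ)^{-1})$, define

$$
\ell_k(Q)=\frac n2\min_{\dim\mathbb U\le Q}\ \mathbb E\min_{\mathcal A\in\mathbb U}|\mathcal B_{k+1}(\vartheta)-\mathcal A|^2,\qquad \ell_k=\ell_k(0),
$$

where $\mathbb U$ ranges over linear subspaces of $\mathbb T$.

**Proposition 1.** *Under A.1–A.3, $\ell_k\asymp p^{k+1}/n^k$. If $Q=o(p^{k+1})$, then $\ell_k(Q)/\ell_k\to1$.*

### 3.2 Posterior results

Assumptions A.1–A.4 hold from now on. We write $\mathrm{KL}$ for Kullback–Leibler divergence, $\mathrm{TV}\in[0,1]$ for total variation distance, and $\Phi$ for the standard normal distribution function.

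**Theorem 2 (Lower bound).** *Every $(Q,L)$-compression with $\log L=o(p^{k+1})$ satisfies*

$$
\mathrm{KL}(\pi_n\|\nu)\ge\ell_k(Q)-o_P(\ell_k).
$$

*If also $Q=o(p^{k+1})$, then*

$$
\mathrm{TV}(\pi_n,\nu)\ge2\Phi\big(\sqrt{\ell_k/2}\big)-1-o_P(1).
$$

The bound holds at every $\mathcal B_0$ satisfying A.3, even for a scheme designed with knowledge of $\mathcal B_0$.

Call $\hat{\mathcal B}$ a *least squares pilot* if its residual sum of squares is within $o_P(p)$ of the infimum over tensors of rank at most $D$. Pilots may be computed from the same data that are then compressed.

**Theorem 3 (Mode-preserving projections are optimal).**

*(i) If $\|\hat{\mathcal B}-\mathcal B_0\|=O_P(\sqrt{p/n})$, then $\mathrm{KL}(\pi_n\|\nu_k)=O_P(\ell_k)$ for either choice of $\Omega$.*

*(ii) For a least squares pilot and $\Omega=\Sigma$,*

$$
\mathrm{KL}(\pi_n\|\nu_k)=\ell_k+o_P(\ell_k),\qquad \mathrm{TV}(\pi_n,\nu_k)=2\Phi\big(\sqrt{\ell_k/2}\big)-1+o_P(1).
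$$

*(iii) For every $Q\ge Q_k$, the scheme in (ii) can be extended by at most $Q-Q_k$ linear features so that $\mathrm{KL}(\pi_n\|\nu)=\ell_k(Q)+o_P(\ell_k)$.*

*In each case the pilot can be rounded so that $\log L=O(p\log n)=o(p^2)$.*

The reason for these formulas is geometric. The posterior occupies a neighborhood of radius $\sqrt{p/n}$ on a curved manifold, and $\mathbb V_k$ contains the Taylor expansion of that manifold through order $k$. The next term interacts with about $p^{k+1}$ independent noise coordinates, each contributing about $n^{-k}$ to the divergence. Theorem 2 shows that a small summary cannot capture an appreciable fraction of them.

The next result concerns model averaging. Its weights may come from marginal likelihoods, stacking or selection.

**Theorem 4 (Data-independent projections).** *Let $T_{l,i}$ be as in Definition 1, with $\log L=o(p)$. Let $\nu^{(l)}$ be any distribution computed from $(y,T_{l,1}\mathcal X_1,\dots,T_{l,n}\mathcal X_n)$, and let $(\omega_l)$ be any probability vector computed from the full data. Suppose that either*

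*(a) $Q=o(p)$, or*

*(b) $\limsup Q/P<1$, and the modes of $\mathcal B_0$ are rotated by independent uniform orthogonal matrices, independently of the maps.*

*Then $\mathrm{TV}\big(\pi_n,\sum_l\omega_l\nu^{(l)}\big)\to1$ in probability.*

**Corollary 5 (Smallest size that preserves the posterior).** *Let $n\asymp p^\alpha$ with $\alpha>1$, and put*

$$
k^*=\min\{N,\lfloor\alpha/(\alpha-1)\rfloor\}.
$$

*There is a compression with $Q=O(p^{k^*})$ and $\log L=O(p\log p)$ for which $\mathrm{KL}(\pi_n\|\nu)\to0$ in probability. If $Q+\log L=o(p^{k^*})$, then $\mathrm{TV}(\pi_n,\nu)\ge c$ with probability tending to one.*

## 4 Illustrations and Guidelines

**Example 2.** Let $D=1$ and $\Sigma=I$. Under the law of $\vartheta$, the coordinates of the $w_j$ are independent with variance $(n\lambda_0^2)^{-1}$. The leading part of $\mathcal B_{k+1}(\vartheta)$ therefore has a flat covariance spectrum, and

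$$
\ell_k(Q)=\frac{\big(\sum_{|S|=k+1}\prod_{j\in S}p_j-Q\big)_+}{2(n\lambda_0^2)^k}+o(\ell_k).
$$

For $p\times p\times p$ covariates, preserving one mode at a time loses about $3p^2/(2n\lambda_0^2)$. Preserving two loses about $p^3/(2n^2\lambda_0^4)$.

For three-mode covariates of any fixed coefficient rank, the results give the following rule.

| Sample size | Modes preserved at a time | Optimal order of $Q$ |
|---|---|---|
| $n\gg p^2$ | one | $p$ |
| $p^{3/2}\ll n\lesssim p^2$ | two | $p^2$ |
| $p\ll n\lesssim p^{3/2}$ | all three | $p^3$ |

By Theorem 3(i), these sizes can be attained without knowing $\Sigma$. The exponent in (2) is quadratic in $\mathcal B$, so Gaussian margins retain Gaussian full conditionals in a Gibbs sampler.

The pilot has a computational cost. For isotropic designs, known polynomial-time estimators require $n\gtrsim p^{N/2}$, and there is evidence that this is unavoidable (Luo and Zhang, 2024). When $n\gg p^{N/2}$, two preserved modes suffice for $N=3$ and one suffices for $N\ge4$. Below that range, Theorem 3 describes what is statistically possible, but we do not give an efficient way to find the pilot.

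## 5 Conclusion

Mode-preserving projections aimed at a least squares estimate are asymptotically optimal for compressing a low-rank Bayesian tensor regression. The required number of preserved modes changes at $n=p^2,p^{3/2},p^{4/3},\dots$, although the number of parameters stays of order $p$.

Our analysis assumes a Gaussian design, known rank and error variance, and a smooth prior. It does not cover the local shrinkage priors of Guhaniyogi et al. (2017) and Casarin et al. (2025). Another open case is that of very unequal mode sizes, where the choice of which modes to preserve should matter as well as their number.

## Appendix: Proofs of the Results

### Conventions and standard tools

Put $\delta=\sqrt{p/n}$ and $v=p\delta^{2k}=p^{k+1}/n^k$. Then $\sqrt{vp}=p\delta^k$, and A.1 gives $pe^{-p}=o(v)$.

Unless stated otherwise, orthogonality, adjoints and traces on $\mathbb T$ refer to $(\cdot,\cdot)$. Let $\Pi_0$ be the orthogonal projector onto the space $\mathbb V_k$ built from $\mathcal B_0$.

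Define $Z_i$ by $\operatorname{vec}Z_i=\Sigma^{-1}\operatorname{vec}\mathcal X_i$. The $Z_i$ are standard Gaussian vectors for this inner product, and $(Z_i,\mathcal A)=\langle\mathcal X_i,\mathcal A\rangle$. Write

$$
X\mathcal A=\big((Z_i,\mathcal A)\big)_{i\le n},\qquad a_i=\varepsilon_i/\|\varepsilon\|,\qquad g=\sum_ia_iZ_i .
$$

Then $g$ is standard Gaussian and $\varepsilon^\top X\mathcal A=\|\varepsilon\|(g,\mathcal A)$.

We use four standard facts.

**(F1)** Let $\mathcal S\subset\mathbb T$ have radius at most $b$ and covering numbers $\mathsf N(\eta)$, and put $\mathsf w=\int_0^b\sqrt{\log 2\mathsf N(\eta)}\,d\eta$. Let $h$ be a centered Gaussian vector with covariance at most $I$. Each of $\sup_{\mathcal S}|(h,\mathcal A)|$ and $\sup_{\mathcal S}\big|\|X\mathcal A\|-\sqrt n|\mathcal A|\big|$ is at most $C(\mathsf w+bt)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Chapter 8; Liaw et al., 2017).

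**(F2)** If $\mu\propto e^{-V}$ on a convex set and $\nabla^2V\succeq\beta I$, then $\operatorname{Var}_\mu\varphi\le\beta^{-1}\mu(\|\nabla\varphi\|^2)$ (Brascamp and Lieb, 1976).

**(F3)** A law $\mu$ can be coupled with the standard Gaussian law $\mathcal N(0,I)$ at mean squared distance at most $2\,\mathrm{KL}(\mu\|\mathcal N(0,I))$ (Talagrand, 1996).

**(F4)** For bounded $\phi$, $\mathrm{KL}(\mu\|\nu)\ge\mu(\phi)-\log\nu(e^\phi)$.

### Local coordinates and proof of Proposition 1

The first lemma uses Jennrich's diagonalization argument (see Leurgans et al., 1993).

**Lemma 1.** *Every tensor of rank at most $D$ within a small constant distance $\eta$ of $\mathcal B_0$ equals $\mathcal B(\theta)$ with $\|\theta\|\le C\eta$. Its decomposition is unique up to order and scaling. On a fixed ball $\|\theta\|,\|\theta'\|\le c_0$, we have $|\mathcal B(\theta)-\mathcal B(\theta')|\asymp\|\theta-\theta'\|$.*

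*Proof.* Write $\mathcal B=\sum_db_1^{(d)}\circ\cdots\circ b_N^{(d)}$, and multiply each mode $j$ by the pseudoinverse $U_{0j}^+$. The result is within $C\eta$ of the diagonal tensor with entries $\lambda_{0d}$.

Contract modes $4,\dots,N$ with $(1,\dots,1)$, and contract mode 3 with either $(1,\dots,1)$ or $(1,2,\dots,D)$. This gives matrices $S_0=A_1D_0A_2^\top$ and $S_1=A_1D_1A_2^\top$, where $D_0,D_1$ are diagonal and $A_j=U_{0j}^+[b_j^{(1)},\dots,b_j^{(D)}]$. Since $S_0=\operatorname{diag}(\lambda_0)+O(\eta)$ is invertible,

$$
A_1D_1D_0^{-1}A_1^{-1}=S_1S_0^{-1}=\operatorname{diag}(1,\dots,D)+O(\eta).
$$

The eigenvalues are separated, so $A_1=I+O(\eta)$ after reordering and rescaling.

The mode-1 unfolding of $\mathcal B_0$ has $D$th singular value at least $c$. Hence the unfolding of $\mathcal B$ has column space $\operatorname{span}_db_1^{(d)}$, at angle $O(\eta)$ from that of $U_{01}$. It follows that $b_1^{(d)}=u_{01}^{(d)}+O(\eta)$.

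Multiplying the unfolding by $[b_1^{(1)},\dots,b_1^{(D)}]^+$ shows that each $b_2^{(d)}\circ\cdots\circ b_N^{(d)}$ is also within $C\eta$ of its true value. This proves the first claim. The same argument centered at $\mathcal B(\theta')$ gives uniqueness and the lower Lipschitz bound. The upper bound is immediate. ∎

In particular, the eigenvalues of $J$ lie in $[c,C]$. Substituting $\theta=\delta J^{-1/2}x$ gives

$$
\mathcal B(x)=\mathcal B_0+\sum_{m=1}^{N+1}\delta^mB_mx^{\otimes m},
$$

where $B_m$ is linear on symmetric tensors and $B_1$ is an isometry. Each $\mathcal B_m(\theta)$ is a bounded sum of outer products of blocks of $\theta$ and unit vectors, so $\|B_m\|\le C$.

The polynomial $\mathcal B_{k+1}$ contains $\prod_{j\le k+1}(p_j-1)$ monomials that are linear in each of $w_1^{(1)},\dots,w_{k+1}^{(1)}$. Each has a coefficient of Euclidean norm $\lambda_{01}$. Thus $\operatorname{tr}B_{k+1}B_{k+1}^*\asymp p^{k+1}$.

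Let $z\sim\mathcal N(0,I_\kappa/p)$, and let ${:}x^{\otimes m}{:}=\mathbb E(x+\mathrm iz)^{\otimes m}$ be the Wick power. The difference ${:}x^{\otimes m}{:}-x^{\otimes m}$ is a bounded sum of symmetrized terms $p^{-j}I^{\otimes j}\otimes x^{\otimes(m-2j)}$ with $j\ge1$. On bounded sets, its norm and Lipschitz constant are therefore $O(p^{-1/2})$. Define

$$
\Psi(x)=(I-\Pi_0)B_{k+1}{:}x^{\otimes(k+1)}{:},\qquad f_h(x)=\sqrt v\,(h,\Psi(x))\quad(h\in\mathbb T).
$$

The covariance operator of $\Psi(z)$ is

$$
\Gamma=(k+1)!\,p^{-k-1}(I-\Pi_0)B_{k+1}B_{k+1}^*(I-\Pi_0). \tag{3}
$$

Since $\Pi_0$ has rank $O(p^k)$,

$$
\|\Gamma\|\le Cp^{-k-1},\qquad\operatorname{tr}\Gamma\asymp1,\qquad\mathbb E|B_{k+1}z^{\otimes(k+1)}-\Psi(z)|^2=O(1/p).
$$

Let $\tau(Q)$ be the sum of the eigenvalues of $\Gamma$ beyond the largest $Q$. The law of $\vartheta$ corresponds to $x=z$, so

$$
\ell_k(Q)=\tfrac v2\big(\tau(Q)+o(1)\big),\qquad \operatorname{tr}\Gamma-CQp^{-k-1}\le\tau(Q)\le\operatorname{tr}\Gamma. \tag{4}
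$$

This proves Proposition 1. ∎

We record one more identity. The vector $\Psi(z)$ is orthogonal to polynomials of degree at most $k$, and $\Psi(z+b)-\Psi(z)$ has degree at most $k$ in $z$. Hence, for every $b$,

$$
\operatorname{Cov}\big(f_h(z),f_{h'}(z+b)\big)=v\,(h,\Gamma h'). \tag{5}
$$

### Covariances under a nearly quadratic potential

We cannot assume that the posterior is close to a Gaussian in total variation when $n\lesssim p^2$. We instead compare covariances, using the generator form of Stein's method (Barbour, 1990).

Let $K=\{x:\|x\|\le R\}$, identified with its image in $\mathbb T$, and let $\|\cdot\|_K$ be the supremum norm on $K$. Put

$$
\bar x=(np)^{-1/2}B_1^*\sum_i\varepsilon_iZ_i,\qquad\gamma=\mathcal N(\bar x,I/p).
$$

With probability tending to one, $\|\bar x\|\le C_1$ for a constant $C_1$. Call a law $\mu$ on $K$ *regular* if

$$
\mu\propto e^{-pU},\qquad U(x)=\tfrac12\|x-\bar x\|^2+W(x),\qquad\|\nabla W\|+\|\nabla^2W\|\le C\delta\ \text{ on }K.
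$$

All polynomials below have bounded degree. For such a polynomial, restriction to lines and polarization bound the multilinear form of each homogeneous part by $C\|\varphi\|_K$, with $C$ independent of dimension. Its first two derivatives on bounded sets obey the same bound. In particular, tilting a regular law by $e^\varphi$ with $\|\varphi\|_K=O(p\delta)$ gives a regular law.

**Lemma 2.** *Let $\|\bar x\|\le C_1$ and let $R$ be a large enough constant. Uniformly over regular laws $\mu$ and polynomials with $\|\varphi\|_K,\|\psi\|_K\le1$,*

$$
\mu(\varphi)=\gamma(\varphi)+o(1),\qquad\operatorname{Var}_\mu\varphi\le C/p,\qquad\operatorname{Cov}_\mu(\varphi,\psi)=\operatorname{Cov}_\gamma(\varphi,\psi)+o(1/p).
$$

*Proof.* The variance bound follows from (F2). The polynomial vector field

$$
\xi(x)=\int_0^1\mathbb E\,\nabla\varphi\big(\bar x+t(x-\bar x)+\sqrt{1-t^2}\,z\big)\,dt
$$

solves the Gaussian Stein equation $\varphi-\gamma(\varphi)=(x-\bar x)^\top\xi-p^{-1}\operatorname{div}\xi$. It satisfies $\|\xi\|+\|\nabla\xi\|\le C$ on $K$. For smooth $\chi$ with $\|\chi\|_K\le2$, the divergence theorem gives

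$$
\mu\big[(\varphi-\gamma(\varphi))\chi\big]=p^{-1}\mu[\xi^\top\nabla\chi]-\mu[\chi\,\xi^\top\nabla W]+O(e^{-p}). \tag{6}
$$

The last term is the boundary integral. Comparison with the unit ball bounds it by

$$
C\kappa R^{\kappa}\exp\big\{-p\big[\tfrac12(R-C_1)^2-\tfrac12(1+C_1)^2-R-1\big]\big\},
$$

which is $O(e^{-p})$ for large $R$.

Taking $\chi=1$ in (6) proves the first claim. Next take $\chi=\psi-\mu(\psi)$. The gradient of $\xi^\top\nabla W$ is $O(\delta)$, so (F2) bounds the second term of (6) by $O(\delta/p)$. By the first claim, applied to $\xi^\top\nabla\psi$, the first term is $p^{-1}\gamma[\xi^\top\nabla\psi]+o(1/p)$. Gaussian integration by parts identifies $p^{-1}\gamma[\xi^\top\nabla\psi]$ with $\operatorname{Cov}_\gamma(\varphi,\psi)$. ∎

### The likelihood ratio

Let $\mathfrak G$ be a deterministic list of at most $e^{Cp}$ orthogonal projectors that includes $I$. Only Theorem 3(iii) needs projectors other than $I$. For a pilot and $G\in\mathfrak G$, put $\Delta=\mathcal B-\mathcal B_0$ and $r=G(I-\Pi)\mathcal B$. Define

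$$
\Lambda_1=\varepsilon^\top X\Delta-\tfrac12\|X\Delta\|^2,\qquad\Lambda_0=\varepsilon^\top X(\Delta-r)-\tfrac12\|X(\Delta-r)\|^2-\tfrac n2\|r\|^2 .
$$

Then $\pi_n\propto e^{\Lambda_1}\pi$. The law $\nu^G\propto e^{\Lambda_0}\pi$ equals $\nu_k$ when $G=I$. The difference of the exponents is

$$
F=\Lambda_1-\Lambda_0=\varepsilon^\top Xr-(X\Delta)^\top Xr+\tfrac12\|Xr\|^2+\tfrac n2\|r\|^2. \tag{7}
$$

Let $\mu_t\propto1_Ke^{\Lambda_0+tF}\pi$, and let $\hat x$ be the coordinate of the pilot.

**Lemma 3.** *Fix $C_0$, and then a large enough $R$. On an event of probability tending to one, the following hold for all pilots with $|\hat{\mathcal B}-\mathcal B_0|\le C_0\delta$ and all $G\in\mathfrak G$. The error bounds are deterministic.*

*(a) For all $\mathcal B$ of rank at most $D$, $\Lambda_1\le Cp-cn|\Delta|^2$. On $K$, $\Lambda_1=p\big(\bar x^\top x-\|x\|^2/2+O(\delta)\big)$.*

*(b) Both $\pi_n(K^c)$ and $\nu^G(K^c)$ are at most $e^{-p}$, and $\mathrm{KL}(\pi_n\|\nu^G)=\mathrm{KL}(\mu_1\|\mu_0)+o(v)$.*

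*(c) $\|F\|_K\le C\sqrt{vp}$, and $\mu_t$ is regular for $|t|\le1$.*

*(d) $|f_{Gg}(x)|\le C\sqrt{vp}$ for $\|x\|\le3R$. If $\Omega=\Sigma$ and $\|(I-G)\Pi_0\|\le C_0\sqrt\delta$, then*

$$
\|F-f_{Gg}(\cdot-\hat x)\|_K=o(\sqrt{vp}).
$$

*Proof.* **Uniform bounds.** Let $P_j$ be the Euclidean projector onto $E_j$. The Euclidean projector onto $\mathbb V_k$ is

$$
\bar\Pi=\sum_{|S|\le k}\bigotimes_{j\in S}(I-P_j)\otimes\bigotimes_{j\notin S}P_j,
$$

and $\Pi=(\bar\Pi\Omega\bar\Pi+I-\bar\Pi)^{-1}\bar\Pi\Omega$. Thus $\Pi$ is a bounded Lipschitz function of $(P_j)$.

Let $\mathcal S$ consist of all tensors $\mathcal A$ and $G(I-\Pi)\mathcal A$, where $|\mathcal A|\le1$, the rank of $\mathcal A$ is at most a large constant, and $G$ and $(E_j)$ vary. Covering the mode subspaces and the core of $\mathcal A$, as well as the $E_j$, gives $\mathsf N(\eta)\le(C/\eta)^{Cp}$. By (F1) and polarization, with probability tending to one, all $\mathcal A,\mathcal A'\in\mathcal S$ satisfy

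$$
|\varepsilon^\top X\mathcal A|\le C\sqrt{np},\qquad|(X\mathcal A)^\top X\mathcal A'-n(\mathcal A,\mathcal A')|\le C\sqrt{np}, \tag{8}
$$

$$
|(g,\mathcal A-\mathcal A')|=o(\sqrt p)\quad\text{if }|\mathcal A-\mathcal A'|\le\sqrt\delta. \tag{9}
$$

We also require $\|\varepsilon\|^2=n(1+o(1))$ and $\|\bar x\|\le C_1$.

**Parts (a) and (b).** Since $\hat{\mathcal B}\in\mathbb V_k$, we have $r=G(I-\Pi)(\mathcal B-\hat{\mathcal B})$. Thus $\Delta$ and $r$ belong to $C(|\Delta|+\delta)\mathcal S$. Also $|\Delta-r|^2+\|r\|^2\ge c|\Delta|^2$. Hence (8) gives

$$
-C(p+n|\Delta|^2)\le\Lambda_j\le Cp-cn|\Delta|^2,\qquad j=0,1. \tag{10}
$$

Substituting $\Delta=\delta B_1x+O(\delta^2)$ in $\Lambda_1$ gives the expansion in (a), because the remainder has bounded rank and (8) applies.

On the chart $\|\theta\|\le c_0$, the prior density is proportional to

$$
\rho(\lambda(\theta))\prod_{j,d}\big(1+\|w_j^{(d)}\|^2\big)^{(1-p_j)/2},\qquad\lambda_d(\theta)=(\lambda_{0d}+s_d)\prod_j\big(1+\|w_j^{(d)}\|^2\big)^{1/2}.
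$$

Its logarithm has gradient and Hessian $O(p)$ in $\theta$, and the chart has prior mass at least $e^{-Cp}$. We claim that, for large $R$,

$$
\int_{K^c}(p+n|\Delta|^2)e^{\Lambda_j}d\pi\le e^{-p}\int_Ke^{\Lambda_j}d\pi. \tag{11}
$$

Within the chart, $n|\Delta|^2\asymp p\|x\|^2$. By (10) and comparison with $\{\|x\|\le1\}$, this region contributes at most $e^{Cp-cpR^2}$ to the ratio of the two integrals. Outside the chart, Lemma 1 gives $|\Delta|\ge c$, so the contribution is at most $e^{Cp-cn}\delta^{-\kappa}$. This is negligible because $n=p/\delta^2$. This proves (11).

Finally, $|F|\le C(p+n|\Delta|^2)$ by (10), and

$$
\mathrm{KL}(\pi_n\|\nu^G)=\pi_n(F)-\log\frac{\int e^{\Lambda_1}d\pi}{\int e^{\Lambda_0}d\pi}.
$$

By (11), restriction to $K$ changes this by $O(pe^{-p})=o(v)$.

**Part (c).** Expand $\mathcal B(x)$ around $\hat x$. Each term of degree at most $k$ has at most $k$ margins that differ from those of the pilot, so it lies in $\mathbb V_k$. Therefore, on $K$,

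$$
r=\delta^{k+1}G(I-\Pi)Y(x),\qquad Y(x)=B_{k+1}(x-\hat x)^{\otimes(k+1)}+O(\delta), \tag{12}
$$

where $Y(x)$ and its leading term have bounded rank. By (8), the first two terms of (7) are $O(p\delta^k)$ and the last two are $O(p\delta^{2k})$. This bounds $\|F\|_K$.

In the coordinate $x$, the first two derivatives of the log prior are $O(p\delta)$. Together with (a) and the bound on $F$, this proves regularity.

**Part (d).** The bound on $f_{Gg}$ follows from (F1), since $\Psi$ is bounded and Lipschitz on bounded sets.

Suppose $\Omega=\Sigma$, so that $\Pi$ is orthogonal. The Taylor argument above shows that $(I-\Pi)\mathcal B$, $(I-\Pi)\Delta$ and $(I-\Pi_0)\Delta$ are $O(\delta^{k+1})$ on $K$. The hypothesis on $G$ then gives $|(I-G)\Delta|=O(\delta^{3/2})$. Hence

$$
(\Delta,r)=\big((I-\Pi)\Delta-(I-G)\Delta,\ (I-\Pi)\mathcal B\big)=o(\delta^{k+2}).
$$

By (7) and (8), $F=\|\varepsilon\|(g,r)+o(p\delta^k)$. Lemma 1 gives $\|\Pi-\Pi_0\|=O(\delta)$. By (9) and (12),

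$$
F=\sqrt v\,\big(Gg,(I-\Pi_0)B_{k+1}(x-\hat x)^{\otimes(k+1)}\big)+o(\sqrt{vp}).
$$

The Wick correction has norm and Lipschitz constant $O(p^{-1/2})$. By (F1), inserting it changes the right side by $O(\sqrt v)$, uniformly in $x$, $\hat x$ and $G$. ∎

### Proof of Theorem 2

We extract a Gaussian vector that the compression has not seen, and use it to distinguish $\pi_n$ from $\nu$. The use of transportation inequalities for converse bounds has precedents in information theory (Polyanskiy and Wu, 2016).

Condition on the auxiliary randomness of the scheme. Apply Lemma 3 with pilot $\mathcal B_0$, $\Omega=\Sigma$ and $G=I$, and call its event $\mathcal E$. On $\mathcal E$ we have $\|F-f_g\|_K=o(\sqrt{vp})$.

Let $\mathcal F$ be generated by $\varepsilon$ and the $\Pi_0Z_i$. Then $y$, $\bar x$ and $\mu_0$ are $\mathcal F$-measurable. Given $\mathcal F$, the vectors $(I-\Pi_0)Z_i$ are independent standard Gaussians in $\mathbb W=\ker\Pi_0$.

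**Step 1: coupling.** Given $\mathcal F$, observing $T_{l,i}\mathcal X_i$ amounts to observing $P_{l,i}Z_i$, where $P_{l,i}$ projects onto a subspace of $\mathbb W$ of dimension at most $Q$. Fix any event $A\subseteq\mathcal E$ determined by the data, and put

$$
\mathcal G=\sigma\big(\mathcal F,\,M,\,1_A,\,(P_{M,i}Z_i)_{i\le n}\big).
$$

Both $\nu$ and $A$ are $\mathcal G$-measurable.

The pair $(M,1_A)$ takes at most $2L$ values. Its conditional mutual information with the $Z_i$, given $\mathcal F$, is therefore at most $\log2L$. Put $Z_i^\perp=(I-\Pi_0-P_{M,i})Z_i$. Apply the chain rule for each value of $(M,1_A)$. It shows that the conditional law of $(Z_i^\perp)_i$ given $\mathcal G$ has expected divergence at most $\log2L$ from the standard Gaussian law on the same subspace.

By (F3), on an enlarged probability space there are vectors $(Z_i^\circ)_i$ with exactly that Gaussian conditional law and

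$$
\mathbb E\sum_i|Z_i^\perp-Z_i^\circ|^2\le2\log2L.
$$

Set $h=\sum_ia_iZ_i^\circ$ and $\Theta=\sum_ia_i^2P_{M,i}$. Since $\sum_ia_i^2=1$,

$$
g=h+g^\bullet+e,\qquad h\mid\mathcal G\sim\mathcal N(0,I_{\mathbb W}-\Theta),\qquad\mathbb E|e|^2\le2\log2L,
$$

where $g^\bullet$ is $\mathcal G$-measurable. Moreover $0\preceq\Theta\preceq I$ and $\operatorname{tr}\Theta\le Q$. Hence

$$
\tau^\circ:=\operatorname{tr}\Gamma(I-\Theta)\ge\tau(Q).
$$

We claim that

$$
(h,\Gamma h)=\tau^\circ+o_P(1),\qquad(h,\Gamma g)=\tau^\circ+o_P(1). \tag{13}
$$

The first quantity has conditional mean $\tau^\circ$ and conditional variance at most $2\operatorname{tr}\Gamma^2=O(p^{-k-1})$. Next,

$$
|(h,\Gamma e)|\le|\Gamma h|\,|e|=O_P\Big(\sqrt{p^{-k-1}\log2L}\Big)=o_P(1).
$$

Finally, $(h,\Gamma g^\bullet)$ is conditionally centered, with conditional variance at most $|\Gamma(g-h-e)|^2=o_P(1)$. This proves (13).

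**Step 2: a test function.** Let $f(x)=f_h(x-\bar x)$, except that $f\equiv0$ if $\sup_{\|x\|\le3R}|f_h(x)|>C\sqrt{vp}$. By (F1), the exception has probability $o(1)$. It is also invariant under $h\mapsto-h$. Put

$$
s^2(x)=v\,\big(\Psi(x-\bar x),(I-\Theta)\Psi(x-\bar x)\big).
$$

Given $\mathcal G$, each $f(x)$ is a symmetrically truncated $\mathcal N(0,s^2(x))$ variable. Hence

$$
\mathbb E[f(x)\mid\mathcal G]=0,\qquad\mathbb E[e^{f(x)-s^2(x)/2}\mid\mathcal G]\le1. \tag{14}
$$

On $\mathcal E$, Lemma 2, (5) and (13) give

$$
\mu_1(f)-\mu_0(f)=\int_0^1\operatorname{Cov}_{\mu_t}(f,F)\,dt=v\big(\tau^\circ+o_P(1)\big). \tag{15}
$$

The integral is bounded by $Cv$ on $\mathcal E$, so the error is also $o(v)$ in expectation there. The polynomial $s^2$ has $\|s^2\|_K=O(v)$ and $\gamma(s^2)=v\tau^\circ$. Lemma 2 therefore gives

$$
\mu_1(s^2)=v(\tau^\circ+o(1)),\qquad\operatorname{Var}_{\mu_1}(s^2)=O(v^2/p). \tag{16}
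$$

**Step 3: Kullback–Leibler divergence.** Apply (F4) with $\phi=(f-s^2/2)1_K$. By (14) and Jensen's inequality, $\mathbb E[1_A\log\nu(e^\phi)]\le0$. Also $\mathbb E[1_A\mu_0(f)]=0$, because $A$ and $\mu_0$ are $\mathcal G$-measurable. By Lemma 3(b), $\pi_n(\phi)=\mu_1(\phi)+o(v)$ on $A$. Combining these facts with (15) and (16),

$$
\mathbb E\big[1_A\,\mathrm{KL}(\pi_n\|\nu)\big]\ge\tfrac v2\,\tau(Q)\,\mathbb P(A)-o(v).
$$

For fixed $\eta>0$, choose $A=\mathcal E\cap\{\mathrm{KL}(\pi_n\|\nu)\le\frac v2(\tau(Q)-\eta)\}$. The inequality forces $\mathbb P(A)\to0$. By (4), this proves the first assertion.

**Step 4: total variation.** If $Q=o(p^{k+1})$, then $v\tau^\circ=2\ell_k(1+o(1))$. Passing to subsequences, assume $\ell_k\to\ell\in(0,\infty]$; the case $\ell=0$ is trivial.

On $A$, Lemma 2 applied to $(b,\Psi(\cdot-\bar x))$ for all unit $b$ gives $|\mu_0(\Psi(\cdot-\bar x))|=o(1)$. So $\mu_0(f)$ has conditional variance $o(v)$, and (15) gives $\mu_1(f)=2\ell_k(1+o_P(1))$.

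For $|t|\le1$, the tilt of $\mu_1$ by $e^{tf}$ is regular. By Lemma 2, (5) and (13), the variance of $f$ under these tilts is $2\ell_k(1+o_P(1))$, uniformly in $t$. If $\ell<\infty$, the moment generating function of $f$ under $\mu_1$ therefore converges to that of $\mathcal N(2\ell,2\ell)$. If $\ell=\infty$, Chebyshev's inequality applies. In both cases, $\mu_1(f>\ell_k)\to\Phi(\sqrt{\ell/2})$ in probability on $A$.

For $\zeta>0$, let $V=\{x\in K:f(x)>\ell_k,\ s^2(x)\le(2+\zeta)\ell_k\}$. By (16), $\pi_n(V)$ has the same limit. On the other hand,

$$
\mathbb E[\nu(V)\mid\mathcal G]\le\Phi\big(-\sqrt{\ell_k/(2+\zeta)}\big).
$$

Since $\mathrm{TV}\ge\pi_n(V)-\nu(V)$ and $\zeta$ is arbitrary,

$$
\mathbb E[1_A\mathrm{TV}(\pi_n,\nu)]\ge\big(2\Phi(\sqrt{\ell_k/2})-1\big)\mathbb P(A)-o(1).
$$

Take $A$ to be the part of $\mathcal E$ on which the claimed bound fails by at least $\eta$. Again $\mathbb P(A)\to0$. ∎

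### Proof of Theorem 3

Let $F^*=\log(d\mu_1/d\mu_0)$ and $b(t)=\log\mu_0(e^{tF^*})$. Then $b(0)=b(1)=0$ and $b''(t)=\operatorname{Var}_{\mu_t}F$. Hence

$$
\mathrm{KL}(\mu_1\|\mu_0)=b'(1)=\int_0^1t\operatorname{Var}_{\mu_t}F\,dt. \tag{17}
$$

**(i)** For large $C_0$, the pilot satisfies the hypothesis of Lemma 3 with probability as close to one as desired. Lemmas 2 and 3(c) give $\operatorname{Var}_{\mu_t}F\le Cv$. Now use (17) and Lemma 3(b).

**(ii)** By Lemma 3(a), $\hat{\mathcal B}$ is a least squares pilot exactly when $|\hat{\mathcal B}-\mathcal B_0|=O_P(\delta)$ and $\hat x=\bar x+o_P(1)$. We may therefore replace $\hat x$ by $\bar x$ in Lemma 3(d). Lemma 2 and (5) give

$$
\operatorname{Var}_{\mu_t}F=v\big((Gg,\Gamma Gg)+o_P(1)\big),
$$

uniformly for $|t|\le1$. The map $g\mapsto|\Gamma^{1/2}Gg|$ is $Cp^{-(k+1)/2}$-Lipschitz. Gaussian concentration and a union bound over $\mathfrak G$ yield

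$$
\operatorname{Var}_{\mu_t}F=v\big(\operatorname{tr}G\Gamma+o_P(1)\big). \tag{18}
$$

For $G=I$, equations (4) and (17) give the divergence formula.

They also give $b(t)=\ell_k(t^2-t)+o_P(\ell_k)$ for $|t|\le1$. Pass to a subsequence with $\ell_k\to\ell\in[0,\infty]$.

- If $\ell=0$, use Pinsker's inequality.
- If $\ell=\infty$, the Hellinger affinity $e^{b(1/2)}$ tends to zero.
- Otherwise, the law of $F^*$ under $\mu_0$ converges to $\mathcal N(-\ell,2\ell)$. Then $\mathrm{TV}(\mu_1,\mu_0)=\mu_0[(1-e^{F^*})_+]\to2\Phi(\sqrt{\ell/2})-1$.

Lemma 3(b) transfers these conclusions to $\pi_n$ and $\nu_k$.

**(iii)** Fix a maximal $\sqrt\delta$-separated subset of the tensors satisfying A.3, and let $\tilde{\mathcal B}$ be its point nearest to the pilot. With probability tending to one, $|\tilde{\mathcal B}-\mathcal B_0|\le2\sqrt\delta$. By Lemma 1 and a volume bound, at most $e^{Cp}$ points of the subset lie this close.

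Define $\tilde\Pi$ and $\tilde\Gamma$ as $\Pi_0$ and $\Gamma$, with $\tilde{\mathcal B}$ in place of $\mathcal B_0$. Let $\mathbb U$ be spanned by the leading $Q-Q_k$ eigenvectors of $\tilde\Gamma$, omitting any with eigenvalue zero. Retain the inner products of each covariate with a basis of $\mathbb U$, and let $G$ project onto $\mathbb U^\perp$. Since $\mathcal B-r\in\mathbb V_k+\mathbb U$, the law $\nu^G$ can be computed from $Q$ features per observation.

By Lemma 1, the weights and margins of $\tilde{\mathcal B}$ and $\mathcal B_0$ differ by $O(\sqrt\delta)$. Identify the two charts by rotations within $O(\sqrt\delta)$ of the identity. The corresponding operators $J$, $B_{k+1}$ and $\Pi_0$ then differ by $O(\sqrt\delta)$ in norm.

Since $(I-G)\tilde\Pi=0$, the hypothesis of Lemma 3(d) holds. By (3), $\tilde\Gamma-\Gamma$ has norm $O(\sqrt\delta\,p^{-k-1})$ and rank $O(p^{k+1})$, so its trace norm is $o(1)$. Consequently

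$$
\operatorname{tr}G\Gamma=\tau(Q-Q_k)+o(1)=\tau(Q)+o(1).
$$

Equations (4), (17) and (18) complete the proof of (iii).

**Rounding.** The tensors of rank at most $D$ and norm at most $n$ have a $1/n$-net of size $n^{Cp}$. Rounding the pilot to this net changes $\hat x$ by $o(1)$, which affects none of the arguments. ∎

### Proof of Theorem 4

Condition on the maps and on $\varepsilon$, with $n/2\le\|\varepsilon\|^2\le2n$. Let $\bar P_{l,i}$ project onto the span of the $Q$ tensors that define $T_{l,i}$, and put $\Theta_l=\sum_ia_i^2\bar P_{l,i}$. We first show that, with probability tending to one,

$$
\min_{l\le L}\operatorname{tr}B_1^*(I-\Theta_l)B_1\ge cp. \tag{19}
$$

In case (a), the trace is at least $\kappa-Q$.

In case (b), let $u=u_{02}^{(1)}\circ\cdots\circ u_{0N}^{(1)}$. The range of $B_1$ contains $\mathbb R^{p_1}\circ u$. The trace in (19) is therefore at least $cp_1q_l(u)$, where

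$$
q_l(u)=\frac1{p_1}\sum_{m=1}^{p_1}\big(e_m\circ u,(I-\Theta_l)(e_m\circ u)\big)
$$

and $(e_m)$ is the standard basis. The margins of $u$ are independent and uniform, so $\mathbb Eq_l\ge c\operatorname{tr}(I-\Theta_l)/P\ge c(1-Q/P)$. The function $q_l$ is $C$-Lipschitz in each margin. Concentration on spheres gives $\mathbb P(q_l<\mathbb Eq_l/2)\le Ce^{-cp}$, and a union bound proves (19).

Now condition on $\mathcal B_0$ as well. Let $\mathcal G_l$ be generated by $y$ and the $T_{l,i}\mathcal X_i$. Write

$$
\bar x=x_l^\bullet+x_l^\circ,\qquad x_l^\bullet=\mathbb E[\bar x\mid\mathcal G_l].
$$

Observing $y_i$ reveals at most one further direction of $Z_i$. Thus $x_l^\circ$ is a centered Gaussian vector independent of $\mathcal G_l$, with covariance at most $2I/p$. By (19), its covariance has trace at least a constant $c_1>0$. With probability tending to one, for all $l$,

$$
c_1/2\le\|x_l^\circ\|^2\le C,\qquad\|x_l^\bullet\|\le C.
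$$

Let $V_l=\{x\in K:(x-x_l^\bullet)^\top x_l^\circ\ge c_1/4\}$. On $\{\|x_l^\bullet\|\le C\}$, the Gaussian tail bound gives $\mathbb E[\nu^{(l)}(V_l)\mid\mathcal G_l]\le e^{-cp}$. Hence $\sum_l\nu^{(l)}(V_l)\to0$ in probability.

Under $\mu_1$, Lemma 2 shows that $(x-x_l^\bullet)^\top x_l^\circ$ has mean $\|x_l^\circ\|^2+o(1)$, uniformly in $l$. Applying (F2) to all linear tilts of $\mu_1$ shows that this function is sub-Gaussian with variance parameter $C/p$. So $\mu_1(V_l^c)\le e^{-cp}$.

The set $\bigcap_lV_l$ therefore has $\pi_n$-probability tending to one. Its probability under every mixture of the $\nu^{(l)}$ tends to zero. ∎

### Proof of Corollary 5

By Proposition 1, $\ell_k\asymp p^{1-k(\alpha-1)}$. If $k^*<N$, then $\ell_{k^*}\to0$, and Theorem 3 gives the required compression. If $k^*=N$, keep the covariates unchanged.

For the converse, if $k^*\ge2$ then $\ell_{k^*-1}\ge c$, and Theorem 2 applies with $k=k^*-1$. If $k^*=1$, apply Theorem 4(a) with $\omega_l=1\{M=l\}$. ∎

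## References

Bansal, V., Sharma Poudel, P. and Scott, J. G. (2026). Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703.

Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probability Theory and Related Fields* 84.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22.

Casarin, R., Craiu, R. and Wang, Q. (2025). Compressed Bayesian tensor regression. arXiv:2510.01861.

Efron, B. (1975). Defining the curvature of a statistical problem. *Annals of Statistics* 3.

Fisher, R. A. (1925). Theory of statistical estimation. *Proceedings of the Cambridge Philosophical Society* 22.

Guhaniyogi, R. and Dunson, D. B. (2015). Bayesian compressed regression. *Journal of the American Statistical Association* 110.

Guhaniyogi, R., Qamar, S. and Dunson, D. B. (2017). Bayesian tensor regression. *Journal of Machine Learning Research* 18.

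Hayashi, M. and Tan, V. Y. F. (2018). Minimum rates of approximate sufficient statistics. *IEEE Transactions on Information Theory* 64.

Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Leurgans, S. E., Ross, R. T. and Abel, R. B. (1993). A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications* 14.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer.

Luo, Y. and Zhang, A. R. (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *Annals of Statistics* 52.

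Mazumder, A. (2026). Response-guided screening and sketching for regression on CP-structured tensor covariates. arXiv:2612.08028.

Mukhopadhyay, M. and Dunson, D. B. (2020). Targeted random projection for prediction from high-dimensional features. *Journal of the American Statistical Association* 115.

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory* 62.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6.

Trippe, B. L., Huggins, J. H., Agrawal, R. and Broderick, T. (2019). LR-GLM: high-dimensional Bayesian inference using low-rank data approximations. *ICML*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, A. R., Luo, Y., Raskutti, G. and Yuan, M. (2020). ISLET: fast and optimal low-rank tensor regression via importance sketching. *SIAM Journal on Mathematics of Data Science* 2.
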